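# ON THE EXACT RANGE IN WHICH A U-STATISTIC HAS THE TAIL OF ITS PROJECTION

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Consider centred, non-degenerate $U$-statistics of independent observations whose kernel has averaged $2m$-th moments at most $C^m((2m)!)^\gamma$, $\gamma\ge1$. We show that the standardised tail at $x$ is equivalent to that of the projection for $x=o(n^{\min\{1/6,\,1/(2\gamma+2)\}})$, and logarithmically equivalent for $x=o(n^{1/(2\gamma)})$. We construct i.i.d. examples showing that neither range can be enlarged.

*AMS subject classification:* 60F10.

*Key words and phrases:* $U$-statistic, Hájek projection, zone of tail equivalence, heavy-tailed kernel.

## 1. INTRODUCTION

Relative errors in the normal approximation to $U$-statistics were studied by Rubin and Sethuraman (1965), Malevich and Abdalimov (1979), Vandemaele (1982) and Borovskikh and Weber (2003). Logarithmic results are given by Eichelsbacher and Schmock (2003), Döring and Eichelsbacher (2013) and, for certain heavy-tailed kernels, Bakhshizadeh (2023).

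Dasgupta (1984) proposed to compare a $U$-statistic directly with its projection, allowing non-identical distributions. He asserted that the two large deviation probabilities have ratio tending to one when the $2m$-th moments of the kernel are of sub-Gaussian size, and asked whether moments of order $(2m)!$ suffice. At a fixed level the assertion fails even for bounded kernels, as the rates found by Eichelsbacher and Löwe (1995) and Nikitin and Ponikarov (1999) already show. We determine how far into the tail the comparison does hold.

Let $X_1,X_2,\dots$ be independent and let $\phi$ be a symmetric kernel of fixed degree $r\ge2$. For an $r$-subset $I$ of $\{1,\dots,n\}$ put $\phi_I=\phi(X_i,\ i\in I)$, and let

$$U_n=\binom nr^{-1}\sum_I\phi_I,\qquad g_i=\binom{n-1}{r-1}^{-1}\sum_{I\ni i}E(\phi_I\mid X_i),\qquad s_n^2=\sum_{i=1}^nEg_i^2 .$$

By a *model* we mean a choice of observations and of a square integrable kernel such that

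$$E\phi_I=0\ \text{ for all } I,\qquad \inf_{n\ge r}s_n^2/n>0. \tag{1.1}$$

Write $W_n=nU_n/(rs_n)$, $L_n=s_n^{-1}\sum g_i$, $P_n(x)=P(W_n>x)$ and $P_n^*(x)=P(L_n>x)$. The two conclusions in question are

$$P_n(x)/P_n^*(x)\to1\quad\text{uniformly in }0\le x\le x_n, \tag{1.2}$$

$$\log P_n(x)/\log P_n^*(x)\to1\quad\text{uniformly in }0\le x\le x_n. \tag{1.3}$$

Fix $\gamma\ge1$ and consider the condition that, for some $C$,

$$\delta_m:=\sup_{n\ge r}\binom nr^{-1}\sum_IE|\phi_I|^{2m}\le C^m((2m)!)^\gamma,\qquad m\ge1. \tag{1.4}$$

Our main result is that (1.2) holds for all models satisfying (1.4) if and only if

$$x_n=o\big(n^{\min\{1/6,\ 1/(2\gamma+2)\}}\big),$$

and that (1.3) holds for all of them if and only if

$$x_n=o\big(n^{1/(2\gamma)}\big).$$

In particular Dasgupta's condition $\gamma=1$ is the weakest in this scale which gives (1.3) for every $x_n=o(\sqrt n)$.

Under (1.4), a sum of independent variables is guaranteed to have normal tails only for $x=o(n^{\min\{1/6,\,1/(4\gamma-2)\}})$, and logarithmically normal tails only for $x=o(n^{1/(4\gamma-2)})$; see Nagaev (1979). Our ranges are strictly wider when $\gamma>2$ and $\gamma>1$ respectively, so they cannot be reached through any normal approximation. The new exponents are caused by one large observation which multiplies the fluctuation of the rest of the sample.

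Both statements follow from Theorems 1 and 2, which cover general moment conditions and all precisions between (1.2) and (1.3).

## 2. TAIL BOUND FOR THE REMAINDER

Let $H:[0,\infty)\to[0,\infty)$ be nondecreasing. We assume throughout that, for some $q>2$ and $t_0\ge1$,

$$H(t)/t\ \text{ is nonincreasing and }\ H(t)-q\log t\ \text{ is nondecreasing on }[t_0,\infty). \tag{2.1}$$

For a symmetric kernel $f$ write $E_nf=\binom nr^{-1}\sum_IEf_I$. Let $\mathcal C(H)$ be the class of models with

$$\sup_{n\ge r}E_n\exp H(|\phi|)<\infty .$$

For such models $\sup_nE_n|\phi|^q<\infty$. The letters $C,c$ denote positive constants which may depend on the model and on $H$, but not on $n$.

We recall the Hoeffding decomposition. For $J\subset\{1,\dots,n\}$ with $|J|=k$, $1\le k\le r$, put

$$\psi_J[f]=\binom{n-k}{r-k}^{-1}\sum_{I\supset J}\ \sum_{K\subset J}(-1)^{|J\setminus K|}E(f_I\mid X_i,\ i\in K),$$

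$$V_n^{(k)}[f]=\binom nk^{-1}\sum_{|J|=k}\psi_J[f],\qquad R_n[f]=\frac n{rs_n}\sum_{k=2}^r\binom rkV_n^{(k)}[f].$$

Here $s_n$ always refers to $\phi$, so $R_n[f]$ is linear in $f$. With $R_n=R_n[\phi]$ we have $W_n=L_n+R_n$.

Each $\psi_J$ is *canonical*: it depends only on $X_i$, $i\in J$, and integrates to zero in each of them. By Jensen's inequality,

$$\binom nk^{-1}\sum_{|J|=k}E|\psi_J[f]|^m\le2^{km}E_n|f|^m,\qquad m\ge1. \tag{2.2}$$

Different $\psi_J$ are orthogonal, so (1.1) and (2.2) give

$$ER_n[f]^2\le Cn^{-1}E_nf^2. \tag{2.3}$$

We need a Bernstein-type bound under averaged moment conditions. For bounded kernels and i.i.d. observations such a bound is contained in Major (2007); see also Giné, Latała and Zinn (2000) and Adamczak (2006). Our proof expands an even moment, as Dasgupta does, and uses the following inequality of Finner (1992). Let $Y_1,\dots,Y_v$ be independent, let $f_j\ge0$ depend only on the $Y_u$ with $u\in T_j$, and suppose that $m_j\ge1$ and $\sum_{j:\,u\in T_j}1/m_j\le1$ for every $u$. Then

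$$E\prod_jf_j\le\prod_j\|f_j\|_{m_j}. \tag{2.4}$$

**Lemma 2.1:** *Let $\psi_J$, $|J|=k$, be canonical. Let $p$ be even, $2\le p\le n$, and put $\tau=p/n$. If for some $\lambda>0$*

$$\binom nk^{-1}\sum_JE|\psi_J|^m\le\tau(\lambda m)^m,\qquad m=2,\dots,p,$$

*then $\big\|\binom nk^{-1}\sum_J\psi_J\big\|_p\le C_k\lambda\tau^{(k+1)/2}$, where $C_k$ depends only on $k$.*

*Proof:* We may take $\lambda=1$. Let $S=k!\sum_J\psi_J$. Then $ES^p$ is a sum over $p\times k$ arrays of indices, the entries of each row being distinct. An array partitions the $kp$ cells into blocks of equal entries, and its term vanishes if some block is a singleton.

Fix a partition arising in this way, with $v$ blocks of sizes $d_1,\dots,d_v\ge2$. Row $j$ meets a set $T_j$ of exactly $k$ blocks, and block $u$ meets exactly $d_u\le p$ rows. Put $m_j=\max_{u\in T_j}d_u$. Then $\sum_{j:\,u\in T_j}1/m_j\le1$ for every $u$.

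Let $Y_1,\dots,Y_v$ be independent copies of $(N,X_N)$, where $N$ is uniform on $\{1,\dots,n\}$ and independent of the sample. Define $h((i_1,y_1),\dots,(i_k,y_k))$ to be the value of $|\psi_{\{i_1,\dots,i_k\}}|$ at $X_{i_1}=y_1,\dots,X_{i_k}=y_k$ if the indices are distinct, and zero otherwise. Then $Eh^m\le\tau m^m$ for $m=2,\dots,p$. By (2.4), the arrays with the given partition contribute in absolute value at most

$$n^vE\prod_{j=1}^ph(Y_u,\ u\in T_j)\le n^v\prod_{j=1}^pm_j\tau^{1/m_j}. \tag{2.5}$$

Now

$$\prod_jm_j\le\prod_j\prod_{u\in T_j}d_u=\prod_ud_u^{d_u}\le e^{kp}\prod_ud_u!$$

and

$$v=\sum_j\sum_{u\in T_j}\frac1{d_u}\le\sum_j\frac1{m_j}+\frac{p(k-1)}2 .$$

Since $\tau\le1$, the right side of (2.5) is at most $p^v\tau^{-p(k-1)/2}e^{kp}\prod_ud_u!$.

The sum of $\prod_ud_u!$ over all partitions of $kp$ cells into $v$ blocks equals $\binom{kp-1}{v-1}(kp)!/v!$, which is at most $(2kp)^{kp}/v!$. Summing over $v$, we obtain

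$$ES^p\le e^p(2ekp)^{kp}\tau^{-p(k-1)/2}.$$

Take $p$-th roots and use $\binom nk\ge(n/k)^k$. ∎

**Lemma 2.2:** *For each model in $\mathcal C(H)$ there is a constant $C$ such that, whenever $n\ge r$, $T\ge t_0$ and $1\le\ell\le\min\{H(T),n/3\}$,*

$$P\Big\{|R_n|>C\sqrt\ell\,\big(T/n+\sqrt{\ell/n}\,\big)\Big\}\le e^{-2\ell}+Cne^{-H(T)}. \tag{2.6}$$

*Proof:* Write $\phi=\phi'+\phi''$ with $\phi'=\phi1(|\phi|\le T)$. Choose an even $p\in[\ell,3\ell]$ and put

$$\tau=p/n,\qquad\rho=1-2/q,\qquad\lambda=\max\{T/(\rho\ell),\ \tau^{-1/2}\}.$$

For $t_0\le y\le T$, condition (2.1) gives

$$y/\lambda\le\rho yH(T)/T\le\rho H(y),\qquad 2\log y\le(1-\rho)H(y)+C .$$

Thus $y^2e^{y/\lambda}\le Ce^{H(y)}$. This also holds for $0\le y\le t_0$, because $\lambda\ge1$. For integers $m\ge2$ we have $y^{m-2}\le(m\lambda)^{m-2}e^{y/\lambda}$, and hence

$$E_n|\phi'|^m\le C(m\lambda)^{m-2}\le C\tau(m\lambda)^m .$$

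By (2.2), Lemma 2.1 applies to every $V_n^{(k)}[\phi']$ with $C\lambda$ in place of $\lambda$. Therefore

$$\|R_n[\phi']\|_p\le C\sqrt n\,\lambda\tau^{3/2}\le C\sqrt\ell\,\big(T/n+\sqrt{\ell/n}\,\big).$$

By Markov's inequality, $|R_n[\phi']|$ exceeds $e^2$ times this bound with probability at most $e^{-2\ell}$.

Since $y^2e^{-H(y)}$ is nonincreasing on $[t_0,\infty)$, we have $E_n(\phi'')^2\le CT^2e^{-H(T)}$. Then (2.3) and Chebyshev's inequality give $P(|R_n[\phi'']|>T/n)\le Cne^{-H(T)}$. The two estimates yield (2.6). ∎

## 3. COMPARISON OF THE TWO TAILS

Let $\bar\Phi$ be the standard normal tail. We use the following consequence of Feller (1943, Theorem 1) and, for $z\le1$, of the Berry–Esseen theorem. There are absolute constants $c_0,C_0>0$ such that, if $Z_i$ are independent and centred, $\sum EZ_i^2=1$ and $|Z_i|\le\mu$, then

$$\Big|\log P\Big(\sum Z_i>z\Big)-\log\bar\Phi(z)\Big|\le C_0\mu(1+z_+)^3\quad\text{whenever }\mu(1+z_+)\le c_0. \tag{3.1}$$

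We also use the standard bounds

$$z_+\le-(\log\bar\Phi)'(z)\le1+z_+ . \tag{3.2}$$

In our ranges $P_n^*(x)$ can be far larger than $\bar\Phi(x)$. The next lemma shows that it is nevertheless stable under small shifts of $x$. In it $n$ may run through any subsequence.

**Lemma 3.1:** *Consider a model in $\mathcal C(H)$. Let $x\to\infty$ with $x=o(\sqrt n)$, and put $\ell=-\log P_n^*(x)$. Then $\ell\to\infty$ and $\ell\le(\frac12+o(1))x^2$. Moreover, uniformly in $|t|\le\sqrt\ell$,*

$$|\log P_n^*(x+t)+\ell|\le C\big(|t|\sqrt\ell+\ell^{3/2}/\sqrt n\big)+o(1). \tag{3.3}$$

*Proof:* Chebyshev's inequality gives $\ell\to\infty$.

Fix $\eta\in(0,\frac12]$. For $b>0$ let $\mathcal G$ be generated by $g_i1(|g_i|>b)$, $i\le n$. Given $\mathcal G$, the $g_i$ are independent, and each is either constant or bounded by $b$. Put $M=E(L_n\mid\mathcal G)$ and $D^2=\operatorname{Var}(L_n\mid\mathcal G)$. With $0/0=0$,

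$$E\big[E(g_i\mid\mathcal G)^2\big]=E(g_i^2;|g_i|>b)+\frac{\{E(g_i;|g_i|\le b)\}^2}{P(|g_i|\le b)}\le2E(g_i^2;|g_i|>b).$$

Indeed, if $P(|g_i|\le b)\le\frac12$, the fraction is at most $b^2P(|g_i|>b)$. Otherwise use $E(g_i;|g_i|\le b)=-E(g_i;|g_i|>b)$ and the Cauchy–Schwarz inequality.

Since $\sum E|g_i|^q\le Cn$, we can fix $b$ so that

$$1-ED^2=EM^2\le Cb^{2-q}\le\eta/2 .$$

The variable $s_n^2D^2$ is a sum of $n$ independent variables with values in $[0,b^2]$. By Hoeffding's inequality, the event $G=\{D^2\ge1-\eta\}$ has probability at least $1-e^{-cn}$. On $G$, (3.1) applies conditionally to $(L_n-M)/D$ with $\mu=C/\sqrt n$.

As $P(M\ge-1)\ge\frac34$, for large $n$ we get

$$P_n^*(x)\ge\tfrac12\,\bar\Phi\big((x+1)/\sqrt{1-\eta}\,\big)\exp(-Cx^3/\sqrt n).$$

Thus $\limsup\ell/x^2\le1/(2-2\eta)$ for every such $\eta$. This proves the bound on $\ell$. In particular $\ell=o(n)$.

Now take $\eta=\frac12$. Put $Q(y)=P(L_n>y\mid\mathcal G)$ and, on $G$, $z=(x-M)/D$. On $G$ we have $|t|/D\le\sqrt{2\ell}$, and there are two cases.

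If $z\le4\sqrt\ell$, then $z$ and $z+t/D$ are both at most $6\sqrt\ell$. By (3.1) and (3.2),

$$|\log Q(x+t)-\log Q(x)|\le\Delta:=C\big(|t|\sqrt\ell+\ell^{3/2}/\sqrt n\big).$$

If $z>4\sqrt\ell$, both numbers exceed $\frac52\sqrt\ell$. Applying (3.1) at $\frac52\sqrt\ell$ shows that $Q(x)$ and $Q(x+t)$ are at most $e^{-3\ell}$ for large $n$.

Also $P(G^c)\le e^{-3\ell}$ for large $n$. Taking expectations, each of $P_n^*(x)$ and $P_n^*(x+t)$ is at most $e^\Delta$ times the other plus $2e^{-3\ell}$. Since $P_n^*(x)=e^{-\ell}$, this gives (3.3). ∎

From now on $x_n$ and $\theta_n$ are sequences with

$$x_n\to\infty,\qquad1\le x_n<\sqrt n,\qquad x_n^{-2}\le\theta_n\le1. \tag{3.4}$$

The number $\theta_n$ is the precision required in the statement

$$\sup_{0\le x\le x_n}\frac{|\log P_n(x)-\log P_n^*(x)|}{1+\theta_n|\log P_n^*(x)|}\to0. \tag{3.5}$$

For models in $\mathcal C(H)$ and $x_n=o(\sqrt n)$, Lemma 3.1 and Lyapunov's theorem give $c\le|\log P_n^*(x)|\le x_n^2$ on $[0,x_n]$ for large $n$. So (3.5) is then equivalent to (1.2) when $\theta_n=x_n^{-2}$, and to (1.3) when $\theta_n=1$. Define

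$$\kappa=\inf_{\varepsilon>0}\ \liminf_{n\to\infty}\ \frac{H(\varepsilon n\theta_n)-\log n}{x_n^2}. \tag{3.6}$$

**Theorem 1:** *Assume (2.1) and (3.4). If $x_n=o(\theta_n\sqrt n)$ and $\kappa>\frac12$, then (3.5) holds for every model in $\mathcal C(H)$.*

*Proof:* It suffices to treat an arbitrary sequence $x\in[0,x_n]$, along a subsequence on which it is bounded or tends to infinity. In the bounded case $P_n(x)/P_n^*(x)\to1$, by Lyapunov's theorem and (2.3).

Let $x\to\infty$ and $\ell=-\log P_n^*(x)$. Choose $\delta\in(0,\frac12)$ with $\kappa>\frac12+\delta$. Fix a small $\varepsilon>0$ and put $T=\varepsilon n\theta_n$, which tends to infinity. By Lemma 3.1, for large $n$,

$$H(T)-\log n\ge(1+2\delta)\ell,\qquad\sqrt{\ell/n}\le\varepsilon\theta_n .$$

Lemma 2.2 therefore gives

$$P(|R_n|>t)\le Ce^{-(1+2\delta)\ell},\qquad t=C\varepsilon\theta_n\sqrt\ell,$$

with $C$ independent of $\varepsilon$. For small $\varepsilon$ we have $t\le\sqrt\ell$, and (3.3) gives

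$$|\log P_n^*(x\pm t)+\ell|\le C'\varepsilon\theta_n\ell+o(1),$$

where $C'$ is also independent of $\varepsilon$. If $C'\varepsilon<\delta$, it follows that $P(|R_n|>t)=o(P_n^*(x+t))$. Since

$$P_n^*(x+t)-P(|R_n|>t)\le P_n(x)\le P_n^*(x-t)+P(|R_n|>t),$$

we conclude that $|\log P_n(x)+\ell|\le C'\varepsilon\theta_n\ell+o(1)$. As $\varepsilon$ is arbitrarily small, (3.5) follows. ∎

## 4. EXAMPLES AND THE EXACT RANGES

**Theorem 2:** *Assume (2.1) and (3.4). Suppose that $x_n\ne o(\theta_n\sqrt n)$ or that $\kappa<\frac12$. Then for every $r\ge2$ there are a model in $\mathcal C(H)$ with i.i.d. observations and constants $c,C>0$ such that, for infinitely many $n$,*

$$P_n(x_n)\ge\exp(c\,\theta_nx_n^2)\,P_n^*(x_n)\quad\text{and}\quad P_n^*(x_n)\ge\exp(-Cx_n^2). \tag{4.1}$$

*In particular (3.5) fails. If $x_n\ne o(\theta_n\sqrt n)$, the kernel can be taken bounded.*

*Proof:* In both examples the observation $X_i$ determines a fair sign $\xi_i$ and centred variables $A_i,B_i$. The kernel is

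$$\phi(X_1,\dots,X_r)=\sum_{i=1}^r(\xi_i+A_i)+\frac1{r-1}\sum_{1\le i\ne l\le r}B_i\xi_l .$$

Then $g_i=\xi_i+A_i$, and

$$s_nR_n=\frac1{n-1}\sum_{1\le i\ne l\le n}B_i\xi_l,\qquad|\phi|\le r\Big(1+\max_{i\le r}|A_i|+\max_{i\le r}|B_i|\Big). \tag{4.2}$$

*Case 1: $x_n\ne o(\theta_n\sqrt n)$.* Take $A_i=0$ and $B_i=\xi_i$. With $S=\sum_{i\le n}\xi_i$,

$$\sqrt nL_n=S,\qquad\sqrt nW_n=S+\frac{S^2-n}{n-1}.$$

Let $4\le x<\sqrt n$, $u=x\sqrt n$ and $d=\lfloor x^2/16\rfloor$. Then $d\ge x^2/32$ and $2d\le u/8$. If $S>u-2d$, then

$$(S^2-n)/(n-1)\ge49x^2/64-1\ge2d,$$

so $W_n>x$. For every possible value $s>7u/8$ of $S$,

$$\frac{P(S=s-2)}{P(S=s)}=\frac{n+s}{n-s+2}\ge1+\frac x{\sqrt n}.$$

Apply this $d$ times, starting from each possible value $s>u$, and sum over $s$. This gives

$$P_n(x)\ge(1+x/\sqrt n)^dP_n^*(x)\ge\exp\Big(\frac{x^3}{64\sqrt n}\Big)P_n^*(x). \tag{4.3}$$

Along a subsequence on which $x_n\ge c\theta_n\sqrt n$, the first part of (4.1) follows. Along a further subsequence, either $x_n=o(\sqrt n)$ or $x_n\ge c\sqrt n$. The second part then follows from Lemma 3.1 or from $P_n^*(x_n)\ge2^{-n}$, respectively.

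*Case 2: $x_n=o(\theta_n\sqrt n)$ and $\kappa<\frac12$.* There are $\varepsilon\in(0,1)$, numbers $\frac14<\beta'<\beta<\frac12$ and an infinite set $\mathcal N$ of integers such that

$$H(\varepsilon n\theta_n)-\log n\le\beta'x_n^2,\qquad n\in\mathcal N. \tag{4.4}$$

For $n\in\mathcal N$ put

$$a_n=x_n\sqrt n,\qquad b_n=\frac{\varepsilon n\theta_n}{3r},\qquad\pi_n=\frac1ne^{-\beta x_n^2}.$$

Then $a_n=o(b_n)$ and $\pi_na_n^2\to0$. Let $K_n$ be the largest of $1$ and the $b_m$ with $m\in\mathcal N$, $m<n$. Thin out $\mathcal N$ by choosing each element sufficiently large given the earlier ones. We may then assume that $1\le a_n\le b_n$ on $\mathcal N$ and that, with all sums and limits taken over $\mathcal N$,

$$\sum_ne^{-(\beta-\beta')x_n^2}<\infty,\qquad\omega:=\sum_n\pi_na_n^2\le\min\{\tfrac18,\,1-2\beta\}, \tag{4.5}$$

$$\frac{K_nx_n}{\theta_n\sqrt n}\to0,\qquad n\sum_{m>n}\pi_m\le e^{-x_n^2}. \tag{4.6}$$

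Let $X_i=(\xi_i,\zeta_i,N_i)$ have independent coordinates. Here $\xi_i,\zeta_i$ are fair signs, $P(N_i=m)=\pi_m$ for $m\in\mathcal N$, and $N_i=0$ with the remaining probability. Put $a_0=b_0=0$ and

$$A_i=\zeta_ia_{N_i},\qquad B_i=\zeta_ib_{N_i}.$$

By (4.2), (4.4) and (4.5),

$$Ee^{H(|\phi|)}\le e^{H(r)}+r\sum_m\pi_me^{H(3rb_m)}<\infty .$$

Also $s_n^2=\sigma^2n$ with $\sigma^2=1+\omega$. So the model belongs to $\mathcal C(H)$.

*The tail of the projection.* Let $n\to\infty$ in $\mathcal N$, and drop the suffix $n$ from $x_n,\theta_n,a_n,b_n,K_n$. Let $\Omega_i$ be the event that $N_i=n$, $\zeta_i=1$ and $N_l<n$ for all other $l\le n$. These events are disjoint. By (4.6) their union has probability

$$\Pi=\big(\tfrac12+o(1)\big)e^{-\beta x^2}.$$

Write $P'=P(\,\cdot\mid\Omega_1)$ and

$$S_\xi=\sum_{i=1}^n\xi_i,\qquad S_A=\sum_{i=2}^nA_i,\qquad S_B=\sum_{i=2}^nB_i,\qquad F(y)=P'(S_\xi+S_A>y).$$

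Under $P'$ each of these sums has independent symmetric terms bounded by $K$, and $S_\xi$ is independent of $S_A$. The variance of $S_A$ is $(\omega+o(1))n$, and that of $S_\xi+S_A$ is $v_n=(\sigma^2+o(1))n$. By (3.1) and (4.6),

$$\log F(y)=\log\bar\Phi(y/\sqrt{v_n})+o(\theta x^2)\quad\text{uniformly in }0\le y\le2x\sqrt n. \tag{4.7}$$

Put $u=xs_n-a=(\sigma-1)x\sqrt n$. The events $\Omega_i$ contribute exactly $\Pi F(u)$ to $P_n^*(x)$, and

$$-x^{-2}\log\{\Pi F(u)\}\to\beta+\frac{(\sigma-1)^2}{2\sigma^2}<\frac12,$$

because $(\sigma-1)^2<\omega\le1-2\beta$. The remaining possibilities contribute as follows.

- Some $N_i$ exceeds $n$: at most $e^{-x^2}$, by (4.6).
- At least two $N_i$ equal $n$: at most $(n\pi_n)^2=e^{-2\beta x^2}$, where $2\beta>\frac12$.
- All $N_i$ are less than $n$: at most $e^{-(1/2+o(1))x^2}$, by (3.1) applied conditionally.
- One $N_i$ equals $n$ with $\zeta_i=-1$, and the others are less than $n$: at most $F(xs_n)=e^{-(1/2+o(1))x^2}$.

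Consequently

$$P_n^*(x)=(1+o(1))\,\Pi F(u), \tag{4.8}$$

which gives the second part of (4.1).

*The tail of the $U$-statistic.* Put $c_1=\varepsilon/(48r)$. Suppose that $\Omega_1$ occurs and that

$$S_\xi+S_A>(1-c_1\theta)u,\qquad S_A\le u/2,\qquad S_B\ge-b/2. \tag{4.9}$$

Then $S_\xi\ge u/4$. Since $u\to\infty$ and $nK=o(bu)$, (4.2) gives for large $n$

$$(n-1)s_nR_n\ge(b+S_B)S_\xi-b-nK\ge bu/16 .$$

Thus $s_nR_n\ge c_1\theta u$. Hence $s_nW_n=a+S_\xi+S_A+s_nR_n>a+u=xs_n$.

The last two conditions in (4.9) fail with negligible probability. We have $Ku=o(n)$ and $\omega\le\frac18$, so Bernstein's inequality gives

$$P'(S_A>u/2)\le\exp\{-(1+o(1))u^2/n\}=o(F(u)).$$

By (4.6), $b^2/(nK^2x^2)\to\infty$, so Hoeffding's inequality gives

$$P'(S_B<-b/2)\le\exp\{-b^2/(8nK^2)\}=o(F(u)).$$

The same argument applies to every $\Omega_i$. Therefore

$$P_n(x)\ge(1-o(1))\,\Pi F\big((1-c_1\theta)u\big). \tag{4.10}$$

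Finally put $z=u/\sqrt{v_n}\sim(1-1/\sigma)x$. By (3.2),

$$\log\bar\Phi((1-c_1\theta)z)-\log\bar\Phi(z)\ge c_1\theta z^2/2 .$$

Combine this with (4.7), (4.8) and (4.10), and recall that $\theta x^2\ge1$. We obtain $\log\{P_n(x)/P_n^*(x)\}\ge c\,\theta x^2$ for all large $n\in\mathcal N$, which completes (4.1). ∎

**Corollary 1:** *Let $\gamma\ge1$ and assume (3.4). Then (3.5) holds for every model satisfying (1.4) if and only if*

$$\frac{x_n}{\sqrt n}+\frac{x_n^{2\gamma}}n=o(\theta_n). \tag{4.11}$$

*Likewise (1.2) holds for every such model if and only if $x_n=o(n^{\min\{1/6,\,1/(2\gamma+2)\}})$, and (1.3) holds for every such model if and only if $x_n=o(n^{1/(2\gamma)})$. The same is true if only i.i.d. observations are admitted.*

*Proof:* By the usual equivalence between moment growth and exponential integrability, (1.4) says that the model lies in $\mathcal C(H)$ with $H(t)=ct^{1/\gamma}$ for some $c>0$. This $H$ satisfies (2.1).

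Under (4.11) we have $n\theta_n\ge\sqrt n$ eventually, so $\log n=o(H(\varepsilon n\theta_n))$. Also $H(\varepsilon n\theta_n)/x_n^2\to\infty$. Thus $\kappa=\infty$ and Theorem 1 applies.

If (4.11) fails, then either $x_n\ne o(\theta_n\sqrt n)$, or $n\theta_n=O(x_n^{2\gamma})$ along a subsequence. In the latter case $\kappa\le0$. Either way Theorem 2 applies.

For (1.2) and (1.3) take $\theta_n=x_n^{-2}$ and $\theta_n=1$. With these choices (4.1) contradicts (1.2) and (1.3), respectively. ∎

**Corollary 2:** *Let $q>2$ and $x_n=c\sqrt{\log n}$, $c>0$. If $c^2<2(q-1)$, then (1.2) holds for every model with $\sup_nE_n|\phi|^q<\infty$. If $c^2>2(q-1)$, then even (1.3) fails for some such model with i.i.d. observations.*

*Proof:* Take $H(t)=q\log\max(t,1)$. Then $\kappa=(q-1)/c^2$, both for $\theta_n=x_n^{-2}$ and for $\theta_n=1$. Apply Theorems 1 and 2. ∎

*Comment:* For the normal approximation of sums, the threshold corresponding to Corollary 2 is $c^2=q-2$ (Rubin and Sethuraman, 1965). So here too the projection remains accurate well beyond the normal zone.

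The ranges above are exact for the classes considered, and an individual kernel may do better. The example in Case 2 depends on $x_n$ and $\theta_n$. The boundary value $\kappa=\frac12$ is not decided. It leaves no gap in Corollary 1, and leaves only $c^2=2(q-1)$ open in Corollary 2.

Finally, (4.3) with $x=a\sqrt n$, $0<a<1$, is a direct counterexample to Theorem 1 of Dasgupta (1984). The proof of Lemma 2.1 there discards terms in which a *pair* of indices occurs once, whereas vanishing is guaranteed only when a *single* index occurs once.
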